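# On the Linear Separability of Generalized Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering on a Gram matrix separates clusters by hyperplanes in the observed coordinates. We determine when a good hyperplane exists if the data are a $p$-dimensional Gaussian mixture seen through arbitrary monotone coordinate-wise transformations. For well-conditioned covariances, the error of the best hyperplane vanishes uniformly if and only if the latent separation satisfies $R^2\gg p/\log p$. We find the sharp error exponent above this threshold and the exact limiting error at it. The limit is the Bayes error between two Gumbel laws, and log-normal data are asymptotically least favorable. If the transformation complexity $C_g$ is bounded by $C_0$, the threshold becomes $M/\log M$ with $M=\min(C_0^2,p)$. Polynomial kernels, of any degree, improve neither the unrestricted threshold nor its exponent.

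*Keywords:* $g$-mixture models, Linear separability, Sharp threshold, Spectral clustering

## 1 Introduction

In a $g$-mixture model, the observations form a Gaussian mixture after each coordinate is passed through an unknown increasing function. Zhang et al. (2026a) study spectral clustering applied to the untransformed data. Their misclustering bound has order $C_g^2(1+p/n)/R_{\min}^2$, where $R_{\min}$ is the latent separation and $C_g$ measures the distortion caused by the transformations. Since $C_g$ can be arbitrarily large, the bound gives no guarantee over the whole model.

This raises a question that precedes the analysis of any algorithm. However its eigenvectors are rescaled, $K$-means on a Gram-matrix embedding divides two clusters by a hyperplane. *How much latent separation ensures that a good hyperplane exists, whatever the transformations are?* The answer shows when a linear method on the raw data can suffice. It also shows when one needs a nonlinear step, such as estimating the transformations (Zhang et al., 2026b) or passing to ranks (Cape et al., 2024).

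The closest result we know comes from the theory of sharp thresholds. Following Friedgut and Kalai (1996), Keller et al. (2012, Corollary 1.7) show that a monotone set with a transitive symmetry group passes from Gaussian measure $\epsilon$ to $1-\epsilon$ under a common shift of order $\log(1/\epsilon)/\sqrt{\log p}$. They note that the maximum statistic attains this dependence on $p$. Their result gives the sufficiency of $R^2\gg p/\log p$ when the coordinates are independent and share one shift and one transformation. A general $g$-mixture has no such symmetry, and their constant is unspecified.

### 1.1 The $g$-mixture framework and our contributions

Let the label $z\in\{1,\dots,K\}$ take each value with probability at least $c_\lambda$, and let
$$
X=h(Y)=(h_1(Y_1),\dots,h_p(Y_p))^\top,\qquad Y\mid z=k\ \sim\ \mathcal N(\mu_k,\Sigma). \tag{1}
$$
Each $h_\ell=g_\ell^{-1}:\mathbb R\to\mathbb R$ is continuous and strictly increasing. Absorbing scales into $h$, we take $\Sigma$ to have unit diagonal. For a fixed $\kappa\ge1$ we assume
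$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{2}
$$
The eigenvalue condition of Zhang et al. (2026a) implies (2) with $\kappa=c_\Sigma^2$.

Our first contribution is a sharp description of the worst-case error of the best hyperplane (Theorems 2.1 and 2.2). It allows unequal shifts, correlated coordinates and a different transformation in each coordinate, with no moment or smoothness assumptions. Our second contribution is the exact order of the threshold under a bound on $C_g$ (Theorem 3.1). Our third is a lower bound for all polynomial kernels (Theorem 3.2).

### 1.2 Notation

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals. Vector inequalities are coordinate-wise, and $[y]_u$ is the point of $[-u,u]$ nearest to $y$. Limits are taken along arbitrary sequences of models with $\kappa$ fixed. The constants $c,C>0$ do not vary along the sequence.

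When comparing two clusters, we call them $0$ and $1$, with laws $\mathbb P_0$ and $\mathbb P_1$. After translating, reflecting and permuting coordinates, we may assume
$$
\mu_0=0,\qquad \mu_1=\Delta,\qquad \Delta_1\ge\dots\ge\Delta_p\ge0 .
$$
Their latent separation is $\|\Sigma^{-1/2}\Delta\|_2$.

## 2 Linear separability under monotone transformations

### 2.1 The separation error

Taking the infimum over polynomials $Q$ of degree at most $d\ge1$, define
$$
\mathcal R_d(h)=\inf_Q\tfrac12\big\{\mathbb P_0(Q(X)>0)+\mathbb P_1(Q(X)\le0)\big\},\qquad \mathcal R_d^*=\sup_h\mathcal R_d(h).
$$
We drop the subscript when $d=1$. Thus $\mathcal R^*$ is the error of the best hyperplane under the worst transformation, where the hyperplane may depend on the transformation. Let $\mathcal L(\widehat z)$ be the fraction of $n$ independent observations that are misclustered, minimized over relabelings.

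**Proposition 2.1.** *Form a kernel matrix from a symmetric kernel that is a polynomial of degree at most $d$ in each argument. Embed the data using any eigenvectors with nonzero eigenvalues, each multiplied by any data-dependent weight. Let $\widehat z$ assign each point to the nearest of $K$ data-dependent centers, breaking ties by index. Then, for every pair of clusters,*
$$
\mathbb E\,\mathcal L(\widehat z)\ \ge\ 2c_\lambda\mathcal R_d(h)-C\sqrt{\tbinom{p+d}{d}\big/n}.
$$

With $d=1$, this covers the self-normalized algorithm of Zhang et al. (2026a) for every value of its tuning parameter. Conversely, intersecting pairwise separating halfspaces gives $K$ disjoint polyhedra, one for each cluster, and the errors add by a union bound. We therefore treat two clusters from now on.

### 2.2 The worst transformation

The relevant measure of separation is
$$
\mathcal E=\max_{1\le k\le p}\big\{\Delta_k\sqrt{2\log k}+\Delta_k^2/2\big\}.
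$$
Let $k_*$ be a maximizer. One may read $\mathcal E$ as the typical size of the *largest* single-coordinate log-likelihood ratio. For comparison, the Bayes rule with $\Sigma=I$ uses the *sum* of these ratios.

**Theorem 2.1.** *Assume (2).*

1. *For every $p$ and $\Delta$, we have $\mathcal R^*\ge(16\kappa)^{-1}\exp(-\mathcal E-2\Delta_1)$.*
2. *If $\mathcal E\to\infty$, then $\mathcal R^*\le\exp\{-(1/4-o(1))\mathcal E\}$. If also $k_*\to\infty$, then*
$$
\mathcal R^*=\exp\{-(1+o(1))\,\mathcal E\}.
$$

*In particular, $\mathcal R^*\to0$ if and only if $\mathcal E\to\infty$.*

The factor $1/4$ is attained when $p=1$. For bounded $\mathcal E$ and many weak coordinates, we can identify the error itself. Put $G(0)=1/2$ and
$$
G(\theta)=\frac12\Big\{1-\max_{0\le q\le1}\big(q-q^{e^\theta}\big)\Big\}=\frac12\Big\{1-(1-e^{-\theta})\exp\Big(-\frac{\theta}{e^\theta-1}\Big)\Big\}.
$$
This is the Bayes error between two standard Gumbel laws whose locations differ by $\theta$.

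**Theorem 2.2.** *Assume (2). If $\Delta_1\to0$ and $\mathcal E\to\theta\in[0,\infty)$, then $\mathcal R^*\to G(\theta)$. The limit is unchanged if the supremum is restricted to log-normal data, $h_\ell(y)=\exp(t_\ell y)$ with $t_\ell>0$.*

Neither the sharp exponent nor this limit depends on the correlations. To express the results through the latent separation, let $\overline{\mathcal R}(p,R)$ be the supremum of $\mathcal R(h)$ over all models satisfying (1) and (2) with separation at least $R>0$.

**Corollary 2.3.** *We have $\overline{\mathcal R}(p,R)\to0$ if and only if $R^2\log(ep)/p\to\infty$. Moreover, let $\kappa=1$, $p\to\infty$ and $\theta_p=R\sqrt{2\log (p)/p}+R^2/(2p)$. Then*
$$
\overline{\mathcal R}(p,R)=\begin{cases}G(\theta)+o(1)&\text{if }\theta_p\to\theta<\infty,\\ \exp\{-(1+o(1))\theta_p\}&\text{if }\theta_p\to\infty.\end{cases}
$$

For example, take $R^2=p/(2\log p)$. The Bayes error is at most $\exp\{-p/(16\log p)\}$. Yet there are log-normal mixtures for which every hyperplane has error at least $G(1)-o(1)\approx0.32$.

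## 3 Further implications and extensions

### 3.1 The role of the transformation complexity

For locally absolutely continuous $h$, the constant of Zhang et al. (2026a) is
$$
C_g=\frac{\max_{z,\ell}\{\mathbb E_z\,h_\ell'(Y_\ell)^2\}^{1/2}}{\min_{\ell:\Delta_\ell>0}\ \inf_{0\le x\le\Delta_\ell}\mathbb E\,h_\ell'(x+Z)} .
$$
Our standardization of $\Sigma$ changes their value by a factor of at most $c_\Sigma$. For $C_0\ge1$, which may vary along the sequence, let $\overline{\mathcal R}(p,R,C_0)$ be the supremum above restricted to $C_g\le C_0$.

**Theorem 3.1.** *Let $M=\min(C_0^2,p)$. Then $\overline{\mathcal R}(p,R,C_0)\to0$ if and only if $R^2\log(eM)/M\to\infty$.*

The bound of Zhang et al. (2026a) vanishes only when $R^2\gg C_g^2$. A good hyperplane already exists at a separation smaller by a logarithmic factor, and increasing $C_g^2$ beyond $p$ no longer raises the threshold. The logarithmic gain is akin to that in the $L^1$–$L^2$ inequality of Talagrand (1994), although our proof is direct.

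### 3.2 Extension to polynomial kernels

**Theorem 3.2.** *Let $\Sigma=I$ and $h^t_\ell(y)=\sinh\{t(y-\Delta_\ell/2)\}$. For every $p$, $\Delta$ and $d$,*
$$
\mathcal R_d^*\ \ge\ \liminf_{t\to\infty}\mathcal R_d(h^t)\ \ge\ \mathbb E\frac1{1+e^{W}},\qquad W=\max_\ell|\Delta_\ell Z_\ell+\Delta_\ell^2/2|.
$$
*Consequently, Theorem 2.1 holds for $\mathcal R_d^*$ along any sequence of degrees $d$. In the setting of Theorem 2.2, $\liminf\mathcal R_d^*\ge1/(1+e^\theta)$.*

The transformation here depends on the degree, as it must, since polynomials of growing degree approximate any fixed Bayes rule. Bounding polynomial classifiers through their dominant terms goes back to Minsky and Papert (1969).

The transformations in all our lower bounds have finite moments of every order. Multiplying $h$ by a small constant changes neither $\mathcal R_d(h)$ nor $C_g$. The lower bounds therefore persist under the uniform moment condition of Zhang et al. (2026a).

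## 4 Conclusions and discussions

Monotone transformations can reduce the best hyperplane to the performance of a maximum statistic. Asymptotically, with many informative coordinates, they can do no more. When $n\gg p$ and $R^2=O(p/\log p)$, no reweighting of the Gram spectrum is consistent over the $g$-mixture model.

Our upper bounds show that a hyperplane exists. They do not show that spectral clustering finds it. Two constants also remain open: the exponent in Theorem 2.1 when $k_*$ is bounded, and the critical limit for $d\ge2$, which for $\Sigma=I$ we locate only between $1/(1+e^\theta)$ and $G(\theta)$.

## Appendix

### S.1 Proofs of main theorems

We use four published facts.

**(F1)** (Chen et al., 2015, Theorem 1(i).) Under (2), $\mathbb E_z\prod_\ell f_\ell(Y_\ell)\le\prod_\ell\{\mathbb E_zf_\ell(Y_\ell)^\kappa\}^{1/\kappa}$ for nonnegative $f_\ell$. Applying this to $e^{tf_\ell}$ and letting $t\to0$ gives $\operatorname{Var}_z\sum_\ell f_\ell(Y_\ell)\le\kappa\sum_\ell\operatorname{Var}_zf_\ell(Y_\ell)$, first for bounded and then for square-integrable $f_\ell$.

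**(F2)** (Sampford, 1953.) The hazard $r=\phi/\bar\Phi$ satisfies $0<r'<1$, and $s\le r(s)\le s+1$ for $s\ge0$.

**(F3)** (Leadbetter et al., 1983, Theorem 4.2.1.) With $\rho_{\ell j}=|\Sigma_{\ell j}|$,
$$
\Big|\mathbb P_0(Y\le v)-\prod_\ell\Phi(v_\ell)\Big|\le\sum_{\ell<j}\frac{\rho_{\ell j}}{(1-\rho_{\ell j}^2)^{1/2}}\exp\Big\{-\frac{v_\ell^2+v_j^2}{2(1+\rho_{\ell j})}\Big\}.
$$
Under (2), $\rho_{\ell j}\le1-1/\kappa$ for $\ell\ne j$, and $\sum_j\rho_{\ell j}^2\le\kappa$.

**(F4)** (Esary et al., 1973, Section 4.) If $A$ is a compound Poisson process with nonnegative jumps, then $\mathbb P(A_t\le x)^{1/t}$ is nonincreasing in $t$.

We next state five lemmas, which are proved in Section S.3. For $u\in(-\infty,\infty]^p$, write $\Lambda(u)=\sum_\ell\bar\Phi(u_\ell)$ and $D(u)=\mathbb P_0(Y\le u)-\mathbb P_1(Y\le u)$.

**Lemma S.1.** *Let $x\ge2$ and $\tau=\mathcal E+x\Delta_1$. Then $\sum_\ell\mathbb P(\Delta_\ell Z+\Delta_\ell^2/2>\tau)\le e^{-x^2/2}$. Moreover, $\Lambda(u-\Delta)\le e^\tau\Lambda(u)+e^{-x^2/2}$ for all $u$.*

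**Lemma S.2.** *The supremum of $\mathcal R(h)$ over log-normal data is at least $\{1-\sup_uD(u)\}/2$.*

Our upper bounds use coordinates with $\Delta_\ell\ge\delta>0$ and give them nonnegative weights. Raising the means of cluster 1 cannot increase the error of such a rule. After a translation, we may therefore assume that these coordinates have mean $-\delta/2$ under $\mathbb P_0$ and $\delta/2$ under $\mathbb P_1$. In this *centered setting*, let $\pi_z(s)=\mathbb P_z(Y_\ell>s)$ and
$$
a(s)=\frac12\log\frac{\pi_1(1-\pi_0)}{\pi_0(1-\pi_1)},\qquad I(s)=-\log\Big\{\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\Big\}.
$$

**Lemma S.3.** *In the centered setting, $I$ is even and nonincreasing on $[0,\infty)$. Fix $u>0$. Choose $w_\ell>0$ so that $\nu_\ell(ds)=w_\ell\,dh_\ell(s)/a(s)$ is a probability measure on $[-u,u]$, and put $I_\ell=\int I\,d\nu_\ell\ge I(u)$. For every set $S$ of these coordinates, some threshold rule based on $\sum_{\ell\in S}w_\ell X_\ell$ has error at most*
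$$
|S|\,\pi_0(u)+\exp\Big(-\kappa^{-1}\sum_{\ell\in S}I_\ell\Big).
$$

**Lemma S.4.** *Let $A$ and $B$ be independent compound Poisson processes with nonnegative jumps, and let $m=e^\theta>1$. For some $b\in\mathbb R$,*
$$
\mathbb P(A_1-B_m>b)+\mathbb P(A_m-B_1<b)\le2G(\theta).
$$

**Lemma S.5.** *Suppose $k\to\infty$ and $\Delta_k\ge\delta>0$. Put $\vartheta=\delta\sqrt{2\log k}+\delta^2/2$.*

*(a) If $\vartheta\to\infty$, then $\mathcal R^*\le\exp\{-(1-o(1))\vartheta\}$.*

*(b) If $\vartheta\to\theta\in(0,\infty)$, then $\limsup\mathcal R^*\le G(\theta)$.*

When distinguishing cases below, we pass to subsequences without comment.

**Proof of Proposition 2.1.** An eigenvector $v$ of the kernel matrix with eigenvalue $s\ne0$ satisfies $v_i=s^{-1}\sum_j\mathcal K(X_i,X_j)v_j$. The embedding is thus a data-dependent polynomial map of degree at most $d$. The choice between the two centers matched to clusters $0$ and $1$ is decided by the sign of a polynomial of degree at most $d$. Any observation from these clusters on the wrong side is misclustered.

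The corresponding error sets have VC dimension at most $\binom{p+d}d$. Each has probability at least $2c_\lambda\mathcal R_d(h)$; the tie convention is immaterial because a nonzero polynomial in $X$ vanishes with probability zero. The Vapnik–Chervonenkis inequality gives the claim. ∎

**Proof of Theorem 2.1.** For part 1, let $\tau=\mathcal E+2\Delta_1$ and fix $u$. If $\Lambda(u)\le e^{-\tau}/4$, Lemma S.1 gives $\Lambda(u-\Delta)\le1/2$, so $\mathbb P_1(Y\le u)\ge1/2$. Otherwise, (F1) gives
$$
\mathbb P_0(Y\le u)\le e^{-\Lambda(u)/\kappa}\le1-e^{-\tau}/(8\kappa).
$$
In both cases $1-D(u)\ge e^{-\tau}/(8\kappa)$, and Lemma S.2 applies.

For part 2, put $\delta=\Delta_{k_*}$. If $k_*$ is bounded, then $\mathcal E\sim\delta^2/2$, and thresholding $X_1$ has error $\bar\Phi(\Delta_1/2)\le e^{-\delta^2/8}$. If $k_*\to\infty$, Lemma S.5(a) gives the upper bound. Part 1 matches it because $\Delta_1\le\sqrt{2\mathcal E}$. ∎

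**Proof of Theorem 2.2.** If $\theta>0$, then $k_*\to\infty$ and Lemma S.5(b) gives the upper bound. If $\theta=0$, the upper bound is trivial. By Lemma S.2, it remains to show $\limsup D(u)\le1-2G(\theta)$ for every sequence $u$.

We may assume that $\Delta_1>0$ and that $\mathbb P_0(Y\le u)$ is bounded away from zero. Then $\Lambda(u)\le C$ by (F1). Hence at most $C\Delta_1^{-1/2}$ indices have $\bar\Phi(u_\ell)>\Delta_1^{1/2}$. Since $D(u)=\mathbb P_0(Y\le u,\ Y\not\le u-\Delta)$, replacing these $u_\ell$ by $\infty$ lowers $D(u)$ by at most $C\Delta_1^{1/2}$. So we may assume $\min_\ell u_\ell\to\infty$. Lemma S.1 with $x=\Delta_1^{-1/2}$ gives $\Lambda(u-\Delta)\le e^\theta\Lambda(u)+o(1)$.

Let $v$ be $u$ or $u-\Delta$, and put $e_\ell=\exp(-v_\ell^2/2)$. Since $\Lambda(v)\le C$ and $\min v_\ell\to\infty$, we have $\sum_\ell e_\ell^{1+\epsilon}\to0$ for every $\epsilon>0$. Order each pair in (F3) so that $e_j\le e_\ell$.

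For each $\ell$, at most $16\kappa$ pairs have $\rho_{\ell j}>1/4$. Their total contribution is at most $C\sum_\ell e_\ell^{2/(2-1/\kappa)}\to0$. For the other pairs, use $(e_\ell e_j)^{4/5}\le e_\ell^{21/20}e_j^{11/20}$ and Cauchy–Schwarz. They contribute at most
$$
C\sum_\ell e_\ell^{21/20}\Big(\kappa\sum_je_j^{11/10}\Big)^{1/2}\to0 .
$$
Thus $\mathbb P_0(Y\le v)=e^{-\Lambda(v)}+o(1)$. With $q=e^{-\Lambda(u)}$, we obtain $D(u)\le q-q^{e^\theta}+o(1)$. ∎

**Proof of Corollary 2.3.** The lower bounds follow from Theorems 2.1 and 2.2 with $\Sigma=I$ and $\Delta_\ell=R/\sqrt p$ for all $\ell$.

For the upper bounds, put $s^2=R^2/(\kappa p)$, so that $\|\Delta\|_2^2\ge ps^2$. If $p$ is bounded and $R\to\infty$, threshold $X_1$. The case $\theta=0$ is trivial, so suppose that $p\to\infty$ and $s^2\log p\ge c$.

If $\Delta_1^2\ge s^2\log^3p$, thresholding $X_1$ has error at most $\exp(-s^2\log^3(p)/8)$. This exponent is of larger order than $1+s\sqrt{2\log p}+s^2/2$, which suffices. Otherwise take $k=\lceil p/\log^4p\rceil$. Then $p\Delta_k^2\ge ps^2-ks^2\log^3p$, so $\Delta_k\ge(1-o(1))s$. Since $\log k\sim\log p$, Lemma S.5 completes the proof. ∎

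### S.2 Proofs of the extensions

**Proof of Theorem 3.1.**

*Sufficiency.* By Corollary 2.3, we may assume $M=C_0^2$. If $\Delta_1\to\infty$, threshold $X_1$. So assume that $\Delta_1$ is bounded. Let $U$ be the numerator of $C_g$, and let $t=\sqrt{\log(eC_0)}$. For $\Delta_\ell>0$,
$$
m_\ell:=\mathbb E_1X_\ell-\mathbb E_0X_\ell=\int\{\Phi(s)-\Phi(s-\Delta_\ell)\}\,dh_\ell(s)=\int_0^{\Delta_\ell}\mathbb Eh_\ell'(x+Z)\,dx\ge\frac{\Delta_\ell U}{C_0}.
$$
Fix $\mu\in\{0,\Delta_\ell\}$. The first integral shows that
$$
h_\ell(\mu+t)-h_\ell(\mu-t)\le\frac{m_\ell}{\Delta_\ell\,\phi(t+\Delta_1)}\le\frac{Ce^{3t^2/4}m_\ell}{\Delta_\ell}\le\frac{CC_0m_\ell}{t\Delta_\ell}.
$$
For $f(y)=\{h_\ell(\mu+y)-h_\ell(\mu+t)\}_+$, Fubini's theorem and (F2) give
$$
\int f^2\phi=2\int_t^\infty ff'\bar\Phi\le\frac2t\int ff'\phi .
$$
Applying this to truncations of $f$ and using Cauchy–Schwarz yields $(\int f^2\phi)^{1/2}\le2U/t$. The lower tail is treated in the same way.

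Hence $X_\ell$ has standard deviation at most $CC_0m_\ell/(t\Delta_\ell)$ in both clusters. The statistic $\sum_{\Delta_\ell>0}\Delta_\ell^2X_\ell/m_\ell$ has mean difference $\|\Delta\|_2^2$. By (F1), its variance is at most $CC_0^2\|\Delta\|_2^2/t^2$. Chebyshev's inequality gives $\mathcal R(h)\le CC_0^2/(t^2R^2)\to0$.

*Necessity.* Suppose $R^2\log(eM)/M$ is bounded. If $M$ is bounded, so is $R$, and the identity map has $C_g=1$ and Bayes error $\bar\Phi(R/2)$.

So let $N=\lfloor M\rfloor\to\infty$. Take $\Sigma=I$, with $\Delta_\ell=\delta=R/\sqrt N$ for $\ell\le N$ and $\Delta_\ell=0$ otherwise. For a constant $L\ge1$, define $q=L/N=\bar\Phi(u)$ and
$$
h_\ell(y)=\bar\Phi(\min(y,u))^{-2}+\Phi(y)\qquad\text{for all }\ell .
$$
Then $\delta(1+u)\le C$ and $h_\ell'=2r\bar\Phi^{-2}\mathbf 1_{\{y<u\}}+\phi$. By (F2), $\mathbb E_zh_\ell'^2\le Cu^2q^{-3}$. Integrating over $\{q\le\bar\Phi\le2q\}$ gives $\mathbb Eh_\ell'(x+Z)\ge u/(2q)$ for $0\le x\le\delta$ and large $N$. Thus $C_g^2\le CN/L$ with $C$ independent of $L$. Fix $L$ so that $C_g\le C_0$. By (F2) again, for $z=0,1$,
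$$
\mathbb P_z(X_\ell\ge x)\le Cx^{-1/2}\quad(x>0),\qquad \mathbb P_z(X_\ell\ge x)\ge x^{-1/2}\quad(1\le x\le q^{-2}). \tag{S.1}
$$

Conditioning on the coordinates $\ell>N$ only changes the threshold of a linear rule. It therefore suffices to prove the following. For every nonzero $S=\sum_{\ell\le N}a_\ell X_\ell$ and every $b$, one of the events $\{S>b\}$ and $\{S<b\}$ has probability at least $c$ under both clusters.

Normalize so that the numbers $w_\ell=|a_\ell|^{1/2}$ sum to one. After a change of sign, the indices with $a_\ell>0$ carry $w$-mass at least $1/2$. Write $S=S_+-S_-$ according to the signs of the coefficients. By (S.1), there is a constant $T\ge1$ such that
$$
\mathbb P_z(S_++S_-\ge T)\le\sum_\ell\mathbb E_z\min(1,|a_\ell|X_\ell/T)\le CT^{-1/2}\le1/2 .
$$
This settles the case $b\ge T$. For $b<T$, independence gives $\mathbb P_z(S>b)\ge\mathbb P_z(S_+\ge2T)/2$.

The positive coefficients with $w_\ell\ge1/(4N)$ carry mass at least $1/4$. Suppose those with $w_\ell\ge q\sqrt{2T}$ carry mass at least $1/8$. By (S.1), each such term alone reaches $2T$ with probability at least $w_\ell/\sqrt{2T}$. Then $\mathbb P_z(S_+\ge2T)\ge1-\exp\{-1/(8\sqrt{2T})\}$.

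Otherwise, at least $1/(8q\sqrt{2T})$ positive coefficients have $w_\ell\ge1/(4N)$. Independently and with probability at least $q$, each contributes at least $(4Nq)^{-2}=(4L)^{-2}$ to $S_+$. The number that do so dominates a binomial variable converging to a Poisson variable with mean $1/(8\sqrt{2T})$. It therefore exceeds $32L^2T$ with probability at least $c$. ∎

**Proof of Theorem 3.2.** Translate so that $Y$ has mean $\zeta\Delta/2$, where the label $\zeta=\pm1$ is uniform. Put $V_\ell=|Y_\ell|$ and $\sigma_\ell=\operatorname{sgn}Y_\ell$, so that $X_\ell=\sigma_\ell\sinh(tV_\ell)$.

Let $Q=\sum_\alpha c_\alpha x^\alpha$ be nonzero, with the sum over nonzero coefficients. If $\min_\ell V_\ell\ge1/t$, then $\log|c_\alpha X^\alpha|$ is within $d$ of $\log|c_\alpha|+t\alpha^\top V$. For $\alpha\ne\alpha'$, the variable $t(\alpha-\alpha')^\top V$ has density at most $1/t$. So, outside an event of probability $O(1/t)$ uniformly in the coefficients, the largest monomial exceeds the sum of all the others in absolute value. Which monomial is largest depends only on $V$. Hence, outside that event,
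$$
\operatorname{sgn}Q(X)=\varepsilon(V)\prod_{\ell\in S(V)}\sigma_\ell
$$
for some sign $\varepsilon(V)$ and some set $S(V)$.

The vector $V$ is independent of $\zeta$. Given $(V,\zeta)$, the signs $\sigma_\ell$ are independent with means $\zeta\tanh(\Delta_\ell V_\ell/2)$. Thus $\mathbb E(\zeta\prod_S\sigma_\ell\mid V)$ vanishes if $|S|$ is even, and lies in $[0,\max_\ell\tanh(\Delta_\ell V_\ell/2)]$ if $|S|$ is odd. Since $\max_\ell\Delta_\ell V_\ell$ has the law of $W$, the error is at least
$$
\tfrac12\{1-\mathbb E\tanh(W/2)\}-O(1/t)=\mathbb E(1+e^W)^{-1}-O(1/t).
$$

Finally, Lemma S.1 gives $\mathbb P(W>\mathcal E+x\Delta_1)\le2e^{-x^2/2}$. Taking $x=2$ gives $\mathcal R_d^*\ge e^{-\mathcal E-2\Delta_1}/4$. Letting $x\to\infty$ with $x\Delta_1\to0$ gives the limit bound. The upper bounds follow from $\mathcal R_d^*\le\mathcal R^*$. ∎

### S.3 Proofs of technical lemmas

**Proof of Lemma S.1.** The $\ell$th probability is at most $\bar\Phi(\sqrt{2\log\ell}+x)\le\frac12e^{-x^2/2}\ell^{-1}e^{-x\sqrt{2\log\ell}}$. An integral comparison gives $\sum_\ell\ell^{-1}e^{-x\sqrt{2\log\ell}}\le1+x^{-2}$, which proves the first claim.

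Under $\mathbb P_1$, the log-likelihood ratio of $Y_\ell$ has the law of $\Delta_\ell Z+\Delta_\ell^2/2$. Splitting the event $\{Y_\ell>u_\ell\}$ according to whether this ratio exceeds $\tau$ proves the second claim. ∎

**Proof of Lemma S.2.** Both sides are continuous in the latent law $\mathbb P_1$ for total variation, so we may assume that all $\Delta_\ell>0$. Take $h_\ell(y)=\exp(ty/\Delta_\ell)$. The law of $X$ under $\mathbb P_1$ is then the law of $e^tX$ under $\mathbb P_0$. For $U=a^\top X$ with $a\ne0$, it follows that
$$
|\mathbb P_0(U\le b)-\mathbb P_1(U\le b)|\le\mathbb P_0(e^{-t}|b|\le|U|\le|b|).
$$
The left side vanishes when $b=0$, so rescale to $|b|=1$.

For $a_\ell\neq0$, let $V_\ell=Y_\ell/\Delta_\ell+t^{-1}\log|a_\ell|$, and let $V_*=\max V_\ell$. The variables $V_\ell$ and $V_\ell-V_j$ ($\ell\ne j$) are Gaussian, with positive variances not depending on $a$ or $t$. So, outside an event of probability $O(1/t)$ uniformly in $a$, the numbers $V_\ell$, $-1$ and $0$ are pairwise more than $\log(2p)/t$ apart.

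In that case $e^{tV_*}/2\le|U|\le2e^{tV_*}$, and $e^{-t}\le|U|\le1$ forces $-1<V_*\le0$. The last event has probability $D(u)$, where $u_\ell=-\Delta_\ell t^{-1}\log|a_\ell|$. Let $t\to\infty$. ∎

**Proof of Lemma S.3.** Let $\omega=(\arcsin\sqrt\Phi)'=\phi/(2\sqrt{\Phi\bar\Phi})$. Then
$$
e^{-I(s)}=\cos\Big(\int_{s-\delta/2}^{s+\delta/2}\omega\Big),\qquad a(s)=\frac12\int_{s-\delta/2}^{s+\delta/2}\frac{\phi}{\Phi\bar\Phi}. \tag{S.2}
$$
The function $\omega$ is even, and $(\log\omega^2)'(s)=r(s)-r(-s)-2s\le0$ for $s\ge0$ by (F2). This proves the first claim.

Consider the convex functional $\Psi(\psi)=\log\mathbb E_0e^{\psi(Y_\ell)}+\log\mathbb E_1e^{-\psi(Y_\ell)}$. Direct calculation gives $\Psi(a(s)\mathbf 1_{\{\cdot>s\}})=-2I(s)$. The clipped function
$$
\psi_\ell(y)=w_\ell\{h_\ell([y]_u)-h_\ell(-u)\}=\int a(s)\mathbf 1_{\{y>s\}}\,\nu_\ell(ds)
$$
is a mixture of these steps, so $\Psi(\psi_\ell)\le-2I_\ell$.

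Put $T=\sum_S\psi_\ell(Y_\ell)$ and $\eta=\exp(-\kappa^{-1}\sum_SI_\ell)$. By (F1), $\mathbb E_0e^{(T-b)/\kappa}\cdot\mathbb E_1e^{-(T-b)/\kappa}\le\eta^2$ for every $b$. Choose $b$ to equalize the two factors. Markov's inequality then bounds both $\mathbb P_0(T>b)$ and $\mathbb P_1(T\le b)$ by $\eta$.

It remains to remove the clipping. The linear statistic $\sum_Sw_\ell\{X_\ell-h_\ell(-u)\}$ is at most $T$ unless some $Y_\ell>u$. It is at least $T$ unless some $Y_\ell<-u$. Only the first event can add errors under $\mathbb P_0$, and only the second under $\mathbb P_1$. Each has probability at most $|S|\pi_0(u)$ under the relevant law. ∎

**Proof of Lemma S.4.** Let $\alpha$ and $\beta$ be the quantile functions of $A_1$ and $B_1$. Let $\xi$ have density $w(x)=mx^{m-1}$ on $(0,1)$. By (F4), $A_m$ stochastically dominates $\alpha(\xi)$, and $B_m$ stochastically dominates $\beta(\xi)$.

Let $q$ maximize $q-q^m$. Put $b=\alpha(q)-\beta(q)$ and $\chi(x,y)=\alpha(x)-\beta(y)-b$. The sum to be bounded is at most
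$$
\iint_{(0,1)^2}\big\{w(y)\mathbf 1_{\{\chi(x,y)>0\}}+w(x)\mathbf 1_{\{\chi(x,y)<0\}}\big\}\,dx\,dy .
$$
Pair each point $(x,y)$ having $x>y$ with its reflection $(y,x)$. The larger weight $w(x)$ is charged at both points only if $\chi(x,y)<0<\chi(y,x)$, which monotonicity rules out. So the pair contributes at most $w(x)+w(y)$.

If moreover $x>q>y$, then $\chi(x,y)\ge0\ge\chi(y,x)$, and the pair contributes at most $2w(y)$. The integral is therefore at most
$$
1-\iint_{x>q>y}\{w(x)-w(y)\}\,dx\,dy=1-(q-q^m)=2G(\theta).\qquad∎
$$

**Proof of Lemma S.5(a).** Apply Lemma S.3 with $S=\{1,\dots,k\}$.

Suppose first that $\vartheta\le\log^2k$. Define $x$ by $k\bar\Phi(x)=8\kappa\vartheta$, so that $x\sim\sqrt{2\log k}$, and take $u=x+\delta/2$. Then $\pi_1(u)=\bar\Phi(x)$, and by (F2),
$$
\pi_0(u)\le\bar\Phi(x)e^{-\delta x-\delta^2/2}=\bar\Phi(x)e^{-(1-o(1))\vartheta}.
$$
Hence $I(u)\ge(\sqrt{\pi_1}-\sqrt{\pi_0})^2/2\ge\bar\Phi(x)/4$ eventually. The error is at most $8\kappa\vartheta e^{-(1-o(1))\vartheta}+e^{-2\vartheta}$.

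Suppose instead that $\vartheta>\log^2k$. Then $\log k=o(\vartheta)$ and $\vartheta\sim\delta^2/2$. Fix $\eta\in(0,1/2)$ and take $u=(1/2-\eta)\delta$. We have $e^{-I(u)}\le\sqrt{\pi_0}+\sqrt{1-\pi_1}\le2e^{-\eta^2\delta^2/4}$. As $k\to\infty$, the error is eventually at most $ke^{-(1-\eta)^2\delta^2/2}+e^{-\delta^2}$. Let $\eta\downarrow0$. ∎

**Proof of Lemma S.5(b).** Fix any sequence of transformations. We show that either Lemma S.3 already gives error at most $G(\theta)$, or a suitable linear statistic is governed by its extreme terms. Constants in this proof depend only on $\theta$ and $\kappa$.

*Step 1: choice of coordinates.* Since $\sum_j\rho_{\ell j}^2\le\kappa$, a greedy choice gives $N\ge k/(1+\kappa\log^4k)$ of the first $k$ coordinates whose pairwise correlations are at most $\log^{-2}k$ in absolute value. Work with these in the centered setting.

Fix a large $L$, and define $v<u$ by $N\bar\Phi(v)=L^3$ and $N\bar\Phi(u)=L$. Then $\delta v\to\theta$ and $\delta u\to\theta$. Apply Lemma S.3 with this $u$. Put $\epsilon=G(\theta)/2$, and let $S$ consist of the $\lfloor\epsilon N/L\rfloor$ coordinates with the largest $I_\ell$.

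If $\sum_SI_\ell\ge\kappa\log(1/\epsilon)$, the error is at most $2\epsilon=G(\theta)$ and we are done. Otherwise the set $J$ of remaining coordinates satisfies $|J|\ge N/2$, and $I_\ell\le CL/N$ for all $\ell\in J$.

Up to an additive constant, $\sum_Jw_\ell X_\ell=F+T$, where $F=\sum_Jf_\ell(Y_\ell)$, $T=\sum_Jt_\ell(Y_\ell)$ and
$$
f_\ell(y)=\int_{-v}^va(s)\mathbf 1_{\{y>s\}}\,\nu_\ell(ds),\qquad t_\ell(y)=w_\ell\{h_\ell(y)-h_\ell([y]_v)\}.
$$

*Step 2: the central part $F$ is nearly constant.* For $|s|\le u$ we have $\delta(1+|s|)\le C$. So $\phi$, $\Phi$ and $\bar\Phi$ vary by bounded factors on $[s-\delta/2,s+\delta/2]$. By (S.2), for $z=0,1$,
$$
I(s)\asymp\frac{\delta^2\phi(s)^2}{\Phi(s)\bar\Phi(s)}\asymp a(s)^2\pi_z(s)\{1-\pi_z(s)\}.
$$
Likewise $a(s)\asymp\delta|s|\asymp1$ for $v\le|s|\le u$, and $I(v)\asymp L^3/N$. For $\ell\in J$, the monotonicity of $I$ now gives $\nu_\ell([-v,v])\le I_\ell/I(v)\le CL^{-2}$.

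The Minkowski and Cauchy–Schwarz inequalities give $\operatorname{Var}_zf_\ell(Y_\ell)\le C\nu_\ell([-v,v])\,I_\ell\le C/(LN)$. By (F1) and monotonicity,
$$
\operatorname{Var}_zF\le C/L,\qquad\mathbb E_0F\le\mathbb E_1F. \tag{S.3}
$$
Moreover, for large $L$ there is a constant $c_0>0$ such that
$$
t_\ell(u)-t_\ell(-u)=\int_{v<|s|\le u}a\,d\nu_\ell\ge2c_0\qquad(\ell\in J). \tag{S.4}
$$

*Step 3: the extreme part $T$ is compound Poisson.* Let $\mathcal X=J\times\{y:v<|y|\le v+1\}$, and let $\Xi$ be the set of points $(\ell,Y_\ell)$ lying in $\mathcal X$. With probability $1-o(1)$, no $|Y_\ell|$ with $\ell\in J$ exceeds $v+1$. In that case $T=\sum_{(\ell,y)\in\Xi}t_\ell(y)$. Define a measure of bounded total mass on $\mathcal X$ by
$$
n_z(\ell,dy)=\exp\{(z-\tfrac12)\,\theta\operatorname{sgn}y\}\,\phi(y)\,dy .
$$

On $\mathcal X$ we have $y^2=O(\log k)$ and $\delta|y|\to\theta$, while the correlations are $O(\log^{-2}k)$. So for fixed $i$, the $\mathbb P_z$-density of any $i$ distinct coordinates is $1+o(1)$ times that of $n_z^{\otimes i}$, uniformly on $\mathcal X^i$. Tuples with a repeated coordinate have $n_z^{\otimes i}$-measure $O(1/N)$. Thus the $i$th factorial moment measure $M_i$ of $\Xi$ is within $o(1)$ of $n_z^{\otimes i}$ in total variation.

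For a symmetric set $H\subset\mathcal X^i$, Bonferroni's inequalities place $\mathbb P_z(|\Xi|=i,\ \Xi\in H)$ between consecutive partial sums of
$$
\sum_{j\ge0}\frac{(-1)^j}{i!\,j!}M_{i+j}(H\times\mathcal X^j).
$$
This probability therefore equals $e^{-n_z(\mathcal X)}n_z^{\otimes i}(H)/i!+o(1)$, uniformly in $H$. Since $n_z(\mathcal X)$ is bounded, $\Xi$ is within $o(1)$ in total variation of a Poisson process with intensity $n_z$.

Let $A$ and $B$ be independent compound Poisson processes whose Lévy measures are the images of $e^{-\theta/2}\phi(y)\,dy$ under $(\ell,y)\mapsto|t_\ell(y)|$, taken over the parts of $\mathcal X$ with $y>0$ and $y<0$ respectively. Let $m=e^\theta$. Up to $o(1)$ in total variation, $T$ has the law of $A_1-B_m$ under $\mathbb P_0$, and that of $A_m-B_1$ under $\mathbb P_1$.

*Step 4: conclusion.* By (S.4), one of $A$ and $B$ makes jumps of size at least $c_0$ at rate at least $cL$. Represent these jumps as a Poisson number of terms from an i.i.d. sequence, and condition on everything except that number. At most one value of the number puts the total in a given interval of length $c_0/2$. Both $A_1-B_m$ and $A_m-B_1$ thus give any such interval probability at most $CL^{-1/2}$.

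Take $b$ from Lemma S.4 and use the linear rule $F+T>b+\mathbb E_0F$. By (S.3) and Chebyshev's inequality, the sum of its two errors is at most
$$
\mathbb P_0(T>b-c_0/2)+\mathbb P_1(T\le b+c_0/2)+C/L\ \le\ 2G(\theta)+CL^{-1/2}+o(1).
$$
Letting $L\to\infty$ completes the proof. ∎
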